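# The Worst-Case Price of Slow, Lost and Forged Messages in Hybrid Voltage Control of Linearized Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hybrid voltage control pairs a fast local loop at each inverter with slow message exchanges between neighboring buses. This paper determines how good those messages have to be. The setting is a linearized single-phase network with hard reactive power (VAR) limits, a separable convex voltage cost, an attainable voltage band, and local loops that settle between exchanges. The answer is governed by a *screening time* $\tau$, which is independent of the number of buses $N$ whenever the band can be met with a fixed VAR reserve at every bus. We design a controller whose cost exceeds that of the best in-band dispatch by $O(\varepsilon N+\tau K)$ when any $K$ links per round lose, delay or forge their messages. If the inverter ratings are comparable to the reserve, it reaches this accuracy in $O(\varepsilon^{-1}\sqrt\tau\log 2\tau)$ rounds and keeps it under a load drift of order $\varepsilon^2\tau^{-3/2}$ per bus and round. Conversely, there are radial networks on which every causal controller, even one that signals through the grid, loses order $\tau$ per dead link. There are others on which none can track a drift beyond order $\tau^{-3/2}$.

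## I. Introduction

Inverters can regulate the voltage of a distribution feeder through their reactive power (VAR) outputs. Once VAR limits become active, optimal regulation calls for coordination, and the available links are slow, lossy and exposed to attack. It is therefore important to know how good these links must be, and whether a larger feeder needs better ones.

Local schemes need no messages but optimize a surrogate objective [2], [3], and a broad class of them can miss an attainable voltage band [4]. Distributed schemes recover optimality [5], with communication guarantees that deteriorate as the number of buses $N$ grows. The iteration bound for quantized messages in [6] contains a factor $N^3$. The step-size certified under delays in [7] shrinks with $\sqrt N$, the network diameter and the largest delay.

Liu, Shi and Zhu [1] proposed hybrid voltage control (HVC), in which local feedback keeps running while messages slowly adjust its offsets. They proved convergence to the minimizer of a blend of the true and surrogate objectives, for static loads and perfect links. They left failing links, online performance and cyber-security for future analysis. Later work has shown that one malicious bus can disturb an entire network [8], proposed trust-based detection [9], and computed outage tolerances and communication trade-offs for given feeders [10], [11]. To our knowledge, no earlier result bounds the loss of optimality under arbitrary message faults independently of $N$, or gives a matching lower bound.

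The present paper does both for a new controller of the hybrid type. Its guarantees involve the network only through a screening time $\tau$ and a rating ratio $\omega$, defined in Section II. Neither depends on the size or topology of the network when each inverter can keep a fixed share of a common rating in reserve. In normalized units, and with integral local control, we prove after a start-up period that
$$\text{excess cost per bus}\ \le\ 99\,\varepsilon+352\,\tau p .$$
Here at most $pN$ messages per round are faulty, and the loads drift by at most $\varepsilon^2/\sqrt{\omega\tau^3}$ per bus and round.

The contributions are three-fold. First, we show that the local loop acts as an exact penalty for the VAR limits, with a multiplier of size at most $5\tau$ (Lemma 1). Second, we use this fact to bound the excess cost for every pattern of lost, delayed, quantized or forged messages, with no fault detection and no redundant links (Theorem 1). Third, we prove that no causal controller can improve the order $\tau$ of the loss per link or, for bounded $\omega$, the order $\tau^{-3/2}$ of the tolerable drift (Theorems 2 and 3). Theorem 3 also shows that size independence is impossible if inverters do not react between exchanges.

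Several ingredients come from earlier work. The architecture and the recovery of loads from neighboring voltages are from [1]. Bounded penalties have been used to limit the influence of malicious agents in consensus problems [12], [13], where the required penalty depends on the connectivity of the graph. Size-independent optimization over reliable links is known under spectral or conditioning hypotheses [14], [15], whereas the network matrix here can have a condition number of order $N^2$. The extrapolated iteration and its one-step inequality follow [16], [17].

All results concern the linearized single-phase model with settled local loops. They bound the total cost relative to the best dispatch within a voltage band. At an individual bus they guarantee only about three times that band, while [5]–[7] aim at the exact limits at every bus. The constants are not optimized.

Section II states the problem. Section III develops and analyzes the controller. Section IV constructs the worst-case feeders, and Section V concludes.

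## II. System Modeling and Problem Statement

Consider a connected network, radial or meshed, with substation $0$ and buses $1,\dots,N$. Each line $l=(i,j)$ is oriented from a tail $i$ to a head $j\ne0$, and $c_l>0$ is its inverse reactance. Let $B$ be the Laplacian with weights $c_l$ and with bus $0$ removed, and let $X=B^{-1}$. With $e$ denoting the deviation of the voltages from a desired profile, the linearized model of [1] reads
$$Be=q+w. \tag{1}$$
Here $q$ collects the controllable VAR injections and $w$ the operating conditions. We choose the VAR base so that $B_{jj}\le1$ for all $j$. Then $\|B\|_2\le\|B\|_\infty\le2$ and $\sum_l c_l\le N$.

The matrix $B$ is positive definite, has nonpositive off-diagonal entries, and satisfies $B\mathbf 1\ge0$. Hence each principal submatrix of $B$ has an entrywise nonnegative inverse, also after a nonnegative diagonal is added [18, Ch. 6].

Time is divided into rounds $k=0,1,\dots$. In round $k$, the conditions $w^k$ and the limits $\underline q^k\le\overline q^k$ take new values. The inverters then react, producing $(e^k,q^k)$. Finally, each bus sends one message to each neighbor. A bus without an inverter has $\underline q_j=\overline q_j=0$, but still measures and communicates. Define
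$$a^k=\underline q^k+w^k,\qquad b^k=\overline q^k+w^k,\qquad d^{i,k}=\sum_j\max\{|a^i_j-a^k_j|,\,|b^i_j-b^k_j|\}.$$
We say that the *drift* is at most $\nu$ if $d^{k,k+1}\le\nu N$ for all $k$.

Fix $E>0$. A profile $e$ is *feasible* in round $k$ if $a^k\le Be\le b^k$, and *in band* if $\|e\|_\infty\le E$. The cost is $\varphi(e)=\sum_j\varphi_j(e_j)$, where each $\varphi_j$ is convex and is $G$-Lipschitz on $[-4E,4E]$. The mismatch objective $f_1(e)=\frac12\|e\|^2$ of [1] has $G=4E$. We measure performance by the *excess cost*
$$J^k=\varphi(e^k)-\min\{\varphi(e): a^k\le Be\le b^k,\ \|e\|_\infty\le E\}. \tag{2}$$
The benchmark in (2) is the globally optimal VAR setting whenever that setting is in band.

**Assumption 1.** There are constants $\tau,\omega\ge1$ with the following property. In every round there exist an in-band profile $\hat e$ and a reserve vector $m\ge0$ such that
$$a^k+m\le B\hat e\le b^k-m,\qquad \big(B+\operatorname{diag}(m)/E\big)^{-1}\mathbf 1\le\tau\mathbf 1, \tag{3}$$
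$$\sum_j\min\{\overline q^k_j-\underline q^k_j,\,10E\}\le\omega NE/\tau. \tag{4}$$

We call $\tau$ the *screening time* and $\omega$ the *rating ratio*. The vector bounded in (3) is a discrete landscape function [19]. It gives the mean lifetime of a random walk that crosses line $l$ at rate $c_l$, stops at the substation, and is absorbed at rate $m_j/E$ at bus $j$. The controller will use $\tau$ and $\omega$, but not $\hat e$ or $m$.

Assumption 1 holds whenever the band is attainable, with $m=0$, $\tau=\max\{1,\|X\|_\infty\}$ and $\omega=10\tau$. On a uniform line this $\tau$ is of order $N^2$, and reserve removes that dependence. Suppose every bus has the range $[-Q,Q]$, and some in-band dispatch satisfies $\|q\|_\infty\le(1-\vartheta)Q$, where $0<\vartheta Q\le E$. Taking $m=\vartheta Q\mathbf 1$ and using $B\mathbf 1\ge0$ gives, on every network,
$$\tau=E/(\vartheta Q),\qquad \omega=2/\vartheta. \tag{5}$$

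Each inverter runs a local loop that steers $e_j$ toward a setpoint $r_j$.

**Assumption 2.** For some $\eta\in[0,E]$, the local loops settle in every round at a point with $\underline q^k\le q^k\le\overline q^k$ and
$$q^k_j=\underline q^k_j\ \text{ if }e^k_j>r^k_j+\eta,\qquad q^k_j=\overline q^k_j\ \text{ if }e^k_j<r^k_j-\eta. \tag{6}$$

For $\eta=0$, condition (6) characterizes the unique feasible minimizer of $\langle e-r^k,B(e-r^k)\rangle$. This is the point reached by the local integral controller of [2]. For $\eta>0$, it covers the equilibria of droop curves that saturate within $\eta$ of the setpoint.

## III. Hybrid Voltage Control With Bounded Multipliers

This section presents the controller. In the algorithm, in Lemma 1 and in the proof of Theorem 1, units are chosen so that $E=G=1$.

For a bus vector $u$, let $(Du)_l=u_i-u_j$, with $u_0=0$. Line vectors carry the inner product $\langle t,t'\rangle=\sum_lc_lt_lt'_l$, and $D^*$ is the adjoint of $D$. Thus $B=D^*D$ and $\|Du\|^2\le2\|u\|^2$. Let
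$$\sigma^k(\lambda)=\sum_j\max\{a^k_j\lambda_j,\,b^k_j\lambda_j\},$$
so that $\langle\lambda,Be\rangle\le\sigma^k(\lambda)$ for every feasible $e$.

With planned voltages $s$ and planned line drops $t$, the problem in (2) has the Lagrangian
$$\varphi(s)+\langle\pi,Ds-t\rangle+\langle\lambda,D^*t\rangle-\sigma^k(\lambda).$$
Bus $j$ stores $(s_j,\lambda_j)$, and the head of line $l$ stores $(t_l,\pi_l)$. Unlike in [1], the multipliers are confined. With $\Lambda=5\tau$, the state $z=(s,t,\lambda,\pi)$ is kept in the box
$$\mathcal Z=\{|s_j|\le1,\ |t_l|\le2,\ |\lambda_j|\le\Lambda,\ |\pi_l|\le2\Lambda\}. \tag{7}$$
The bilinear terms of the Lagrangian define the skew-adjoint operator
$$Sz=(D^*\pi,\ D\lambda-\pi,\ -D^*t,\ t-Ds).$$
For an accuracy parameter $\varepsilon\in(0,1]$, set
$$T=\frac{5\sqrt{\tau\omega}}{\varepsilon},\qquad\theta=\frac T{T+1},\qquad\|z\|_W^2=\varepsilon\Big(\|s\|^2+\frac\tau\omega\|t\|^2+\frac{\|\lambda\|^2}{\tau^2}+\frac{\|\pi\|^2}\tau\Big).$$
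Start from any $z^0=z^{-1}\in\mathcal Z$ and from $r^0=s^0$. Round $k$ consists of four steps.

**(S1) Local control.** Bus $j$ runs its local loop with setpoint $r^k_j$, and measures $e^k_j$ and $q^k_j$.

**(S2) Exchange.** Let $\bar z^k=z^k+\theta(z^k-z^{k-1})$. On each line $l=(i,j)$ with $i\neq0$, the tail sends $(e^k_i,\bar s^k_i,\bar\lambda^k_i)$ and the head sends $(e^k_j,\bar t^k_l,\bar\pi^k_l)$. The receiver clips each number to its *range*, which is $[-4,4]$ for $e$ and three times the interval in (7) for the others. If nothing arrives, it uses any values in these ranges, such as the last ones received. Bus $j$ then computes $w^k_j=(Be^k)_j-q^k_j$, and from it $a^k_j$ and $b^k_j$.

**(S3) Update $z$.** With $\zeta^k=(0,De^k,0,0)$, define
$$H^k(z)=\varphi(s)+\sigma^k(\lambda)+\tfrac12\|z-\zeta^k\|_W^2,$$
and set
$$z^{k+1}=\arg\min_{z\in\mathcal Z}\ H^k(z)+\langle z,S\bar z^k\rangle+\tfrac T2\|z-z^k\|_W^2. \tag{8}$$
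Problem (8) splits into one scalar problem per variable. Each bus solves those for its own variables, using the received numbers in place of the true ones.

**(S4) Update $r$.** Set $r^{k+1}=r^k+\frac{1-\theta}{1-\theta^{k+1}}(s^{k+1}-r^k)$. Equivalently, for $k\ge1$,
$$r^k=\sum_{i=0}^{k-1}\alpha^k_is^{i+1},\qquad\alpha^k_i=\frac{(1-\theta)\theta^{k-1-i}}{1-\theta^k}. \tag{9}$$
These weights sum to one, so every $r^k$ is in band.

### A. Convergence Analysis

The setpoints are generally infeasible, and they may have been manipulated. The following lemma bounds what this costs once the local loops have acted. We omit the round index.

**Lemma 1.** *Under Assumptions 1 and 2, let $r$ be in band and let $e$ be the resulting profile. Then $\|e\|_\infty\le3+\eta$. Moreover, there is a vector $y$ with $\|y\|_\infty\le5\tau$ and $\langle y,By\rangle\le10\tau N$ such that*
$$\varphi(e)\le\varphi(r)+\langle y,Br\rangle-\sigma(y)+\eta N. \tag{10}$$

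*Proof:* Let $U=\{j:e_j>r_j+\eta\}$. By (6), $(Be)_U=a_U$. The sign pattern of $B$ gives $B_{UU}u_U\ge(Bu)_U$ for every vector $u$ that is nonnegative outside $U$. The reverse inequality holds if $u$ is nonpositive outside $U$.

Consider $g=\hat e-e+(2+\eta)\mathbf 1$. Outside $U$ we have $e_j\le1+\eta$, so $g_j\ge0$. On $U$ we have $e_j>-1+\eta$, so $g_j\le4$. From (3) and $B\mathbf 1\ge0$ we get $B_{UU}g_U\ge(Bg)_U\ge m_U$. Therefore
$$0\le B_{UU}^{-1}m_U\le g_U\le4\cdot\mathbf 1. \tag{11}$$
In particular $g\ge0$ at every bus, which gives $e\le(3+\eta)\mathbf 1$.

Next let $\psi=(B+\operatorname{diag}(m))^{-1}\mathbf 1$, so that $0\le\psi\le\tau\mathbf 1$. Then $B_{UU}\psi_U\ge(B\psi)_U\ge\mathbf 1-\tau m_U$. Together with (11), this yields
$$0\le B_{UU}^{-1}\mathbf 1\le\psi_U+\tau B_{UU}^{-1}m_U\le5\tau\mathbf 1.$$
Let $\psi^+$ equal $B_{UU}^{-1}\mathbf 1$ on $U$ and zero elsewhere. Then $\langle\psi^+,B\psi^+\rangle=\sum_{j\in U}\psi^+_j\le5\tau|U|$.

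The vector $u=e-r-\eta\mathbf 1$ is nonpositive outside $U$, so $B_{UU}u_U\le(Bu)_U\le(a-Br)_U$. Taking the inner product with $\psi^+$ gives
$$\sum_{j\in U}(e_j-r_j-\eta)\le\langle\psi^+,a-Br\rangle.$$

The same argument with signs reversed applies to $U'=\{j:e_j<r_j-\eta\}$. It gives $e\ge-(3+\eta)\mathbf 1$ and a vector $\psi^-$ supported on $U'$, with the corresponding bounds, such that
$$\sum_{j\in U'}(r_j-e_j-\eta)\le\langle\psi^-,Br-b\rangle.$$

Take $y=\psi^--\psi^+$. The two supports are disjoint, so $\|y\|_\infty\le5\tau$ and $\sigma(y)=\langle\psi^-,b\rangle-\langle\psi^+,a\rangle$. Also $\langle y,By\rangle\le2(5\tau|U|+5\tau|U'|)\le10\tau N$. Adding the last two displays gives
$$\|e-r\|_1\le\langle y,Br\rangle-\sigma(y)+\eta N.$$
Since each $\varphi_j$ is 1-Lipschitz on $[-4,4]$, (10) follows. ∎

By Lemma 1, every correctly sent number lies in its range and is unaffected by clipping. For each entry of a message, divide the error in the value that the receiver uses by the length of the range. The largest of the three ratios is the *fault level* $f\in[0,1]$ of the message. Let $F^k$ be the sum of $c_lf$ over all messages of round $k$. Since $c_l\le1$, $F^k$ is at most the number of faulty messages.

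**Theorem 1.** *Let Assumptions 1 and 2 hold for the model (1), and let the received messages be arbitrary. Under (S1)–(S4), $\|e^k\|_\infty\le3E+\eta$ in every round. For every $k\ge k_0:=(T+1)\ln(600\tau)$,*
$$\frac{J^k}G\le(21\varepsilon E+\eta)N+\tau\sum_{i=0}^{k-1}\alpha^k_i\big(352\,EF^i+13\,d^{i,k}\big). \tag{12}$$

*Proof:* The first claim is part of Lemma 1. For the second, we express the faults as a bounded perturbation of (8) and derive a one-step inequality. We then test that inequality against the multiplier of Lemma 1 and sum over the rounds.

Wrong inputs change the objective of (8) in round $i$ only by a constant and a linear term $\langle z,\xi^i\rangle$. For $\sigma^i$, this holds because an error in $w_j$ shifts $a_j$ and $b_j$ equally. Let $z,z'\in\mathcal Z$, and consider a message of level $f$ on line $l$. Its entries contribute to $|\langle z-z',\xi^i\rangle|$ at most the following multiples of $c_lf$.

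| Entry | Affects the update of | Coefficient error, divided by $c_lf$ | Width in $\mathcal Z$ | Contribution |
|---|---|---|---|---|
| $e$ (either direction) | $\lambda$ | $8$ | $2\Lambda$ | $16\Lambda$ |
| $e$ (to head) | $t$ | $8\varepsilon\tau/\omega$ | $4$ | $\le32\tau$ |
| $\bar s$ (to head) | $\pi$ | $6$ | $4\Lambda$ | $24\Lambda$ |
| $\bar\lambda$ (to head) | $t$ | $6\Lambda$ | $4$ | $24\Lambda$ |
| $\bar t$ (to tail) | $\lambda$ | $12$ | $2\Lambda$ | $24\Lambda$ |
| $\bar\pi$ (to tail) | $s$ | $12\Lambda$ | $2$ | $24\Lambda$ |

In either direction the total is at most $64\Lambda+32\tau=352\tau$. Hence
$$|\langle z-z',\xi^i\rangle|\le352\,\tau F^i\qquad\text{for all }z,z'\in\mathcal Z. \tag{13}$$

Next, for arbitrary $z$ and $z'$,
$$\langle z,Sz'\rangle=\langle Ds,\pi'\rangle-\langle\pi,Ds'\rangle+\langle t,D\lambda'\rangle-\langle D\lambda,t'\rangle+\langle\pi,t'\rangle-\langle t,\pi'\rangle.$$
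By the Cauchy–Schwarz inequality, the first four terms together are bounded in absolute value by $\varepsilon^{-1}\sqrt{2\tau\omega}\,\|z\|_W\|z'\|_W$. The last two are bounded by $\varepsilon^{-1}\sqrt\omega\,\|z\|_W\|z'\|_W$. Since $\sqrt2+1<5/2$,
$$|\langle z,Sz'\rangle|\le\tfrac T2\|z\|_W\|z'\|_W. \tag{14}$$

Fix $z^\star\in\mathcal Z$ and write $\Delta^i=z^i-z^{i-1}$. The perturbed objective of (8) is $(T+1)$-strongly convex in $\|\cdot\|_W$, so its minimizer satisfies
$$\begin{aligned}&H^i(z^{i+1})-H^i(z^\star)+\langle z^{i+1}-z^\star,S\bar z^i+\xi^i\rangle\\&\qquad\le\tfrac T2\|z^i-z^\star\|_W^2-\tfrac{T+1}2\|z^{i+1}-z^\star\|_W^2-\tfrac T2\|\Delta^{i+1}\|_W^2.\end{aligned} \tag{15}$$
Skew-adjointness gives $\langle z^{i+1},Sz^\star\rangle=\langle z^{i+1}-z^\star,Sz^{i+1}\rangle$. Substituting $z^{i+1}=\bar z^i+\Delta^{i+1}-\theta\Delta^i$, we obtain
$$\begin{aligned}\langle z^{i+1},Sz^\star\rangle={}&\langle z^{i+1}-z^\star,S\bar z^i\rangle+\langle z^{i+1}-z^\star,S\Delta^{i+1}\rangle\\&-\theta\langle z^i-z^\star,S\Delta^i\rangle-\theta\langle\Delta^{i+1},S\Delta^i\rangle.\end{aligned} \tag{16}$$
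By (14), the last term is at most $\frac T4\|\Delta^{i+1}\|_W^2+\frac{\theta T}4\|\Delta^i\|_W^2$. Define
$$V^i=\tfrac T2\|z^i-z^\star\|_W^2-\theta\langle z^i-z^\star,S\Delta^i\rangle+\tfrac{\theta T}4\|\Delta^i\|_W^2,$$
which is nonnegative by (14). Combining (13), (15) and (16), and using $T/\theta=T+1$, gives
$$H^i(z^{i+1})-H^i(z^\star)+\langle z^{i+1},Sz^\star\rangle\le V^i-V^{i+1}/\theta+352\,\tau F^i. \tag{17}$$

Inequality (17) holds for all $z^\star\in\mathcal Z$ at once, so $z^\star$ may be chosen with hindsight. Fix $k\ge k_0$. Let $e^\star$ attain the minimum in (2), and let $y$ be the vector of Lemma 1 for round $k$. Choose
$$z^\star=(e^\star,De^\star,y,Dy)\in\mathcal Z,\qquad\text{so that}\qquad Sz^\star=(By,0,-Be^\star,0).$$
For $\|\lambda\|_\infty\le\Lambda$ we have $|\sigma^i(\lambda)-\sigma^k(\lambda)|\le\Lambda d^{i,k}$. Since $e^\star$ is feasible in round $k$,
$$\begin{aligned}H^i(z^{i+1})&\ge\varphi(s^{i+1})+\langle\lambda^{i+1},Be^\star\rangle-\Lambda d^{i,k},\\H^i(z^\star)&\le\varphi(e^\star)+\sigma^k(y)+\Lambda d^{i,k}+\tfrac12\|z^\star-\zeta^i\|_W^2.\end{aligned} \tag{18}$$

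To bound the last term, note that $\|e^\star-e^i\|_\infty\le5$. The $j$th entry of $B(e^\star-e^i)$ is therefore at most $10$ in absolute value. By feasibility of the two profiles in their respective rounds, it is also at most $b^k_j-a^k_j$ plus the $j$th summand of $d^{i,k}$. Thus (4) gives
$$\|D(e^\star-e^i)\|^2=\langle e^\star-e^i,B(e^\star-e^i)\rangle\le5\big(\omega N/\tau+d^{i,k}\big).$$
Together with the bounds on $y$, this shows that
$$\|z^\star-\zeta^i\|_W^2\le\varepsilon\big(N+5N+5\tau d^{i,k}/\omega+25N+10N\big)\le41\varepsilon N+5\tau d^{i,k}. \tag{19}$$
Inserting (18) and (19) into (17), the terms $\langle\lambda^{i+1},Be^\star\rangle$ cancel, and
$$\begin{aligned}&\varphi(s^{i+1})+\langle y,Bs^{i+1}\rangle-\sigma^k(y)-\varphi(e^\star)\\&\qquad\le V^i-V^{i+1}/\theta+20.5\,\varepsilon N+352\,\tau F^i+12.5\,\tau d^{i,k}.\end{aligned} \tag{20}$$

Finally, multiply (20) by $\alpha^k_i$ and sum over $i<k$. By convexity, (9) and (10), the left side is at least $J^k-\eta N$. On the right, the terms in $V$ telescope because $\alpha^k_{i+1}=\alpha^k_i/\theta$. Using $V^k\ge0$, $\Delta^0=0$ and $(1-\theta)T=\theta$, their sum is at most
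$$\alpha^k_0V^0=\frac{\theta^k}{2(1-\theta^k)}\|z^0-z^\star\|_W^2.$$
From (7) and $\sum_lc_l\le N$,
$$\|z^0-z^\star\|_W^2\le\varepsilon N(4+16\tau+100+400\tau)\le520\,\varepsilon\tau N.$$
Moreover, $\theta^k\le\exp(-k/(T+1))\le1/(600\tau)$. Hence $\alpha^k_0V^0\le\varepsilon N/2$, and (12) follows. ∎

For static loads and $\eta=0$, suppose that at most $K$ links are faulty in each round. Then (12) reads
$$J^k\le GE\,(21\varepsilon N+704\,\tau K). \tag{21}$$
The faulty links may change from round to round, and an adversary who knows the entire state may choose them and their contents. The first term can be made arbitrarily small at the price of a longer start-up. The second depends on neither $\varepsilon$ nor $N$.

**Remark 1.** (Voltage limits) Theorem 1 needs neither smoothness nor strong convexity. For $\varphi_j(e_j)=\max\{|e_j|-E,0\}$, the benchmark in (2) is zero. Then (21) shows that at most $(21\varepsilon N+704\tau K)/\gamma$ buses leave the band by more than $\gamma E$.

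### B. Online Feedback Design

The controller never restarts, and (12) compares it with the optimum of the current round. A tracking bound follows directly.

**Corollary 1.** *In the setting of Theorem 1, let $F^i\le pN$ for all $i$, and let the drift be at most $\nu$, where*
$$\nu\sqrt{\omega\tau^3}\le\varepsilon^2E. \tag{22}$$
*Then $J^k\le GEN\,(99\varepsilon+352\,\tau p+\eta/E)$ for all $k\ge k_0$.*

*Proof:* The triangle inequality gives $d^{i,k}\le(k-i)\nu N$. The weights in (9) are truncated geometric, so $\sum_i\alpha^k_i(k-i)\le T+1\le6\sqrt{\tau\omega}/\varepsilon$. By (22), the drift term in (12) is at most $78\varepsilon EN$. ∎

A small screening time does not require each inverter to cover its own load. For independent loads, it is enough that the capacity is adequate on average. The condition below resembles the subcritical regime of the divisible sandpile [20].

**Proposition 1.** *Let every bus have the range $[-Q,Q]$, and let $c_l\ge c_{\min}$ for all lines. Suppose that, in a given round, the $w_j$ are independent with $|\mathbb Ew_j|\le(1-\vartheta)Q$ and $|w_j-\mathbb Ew_j|\le\kappa Q$, where $0<\vartheta\le1\le\kappa$. For $\delta\in(0,1)$, conditions (3) and (4) hold in that round with probability at least $1-\delta$ for*
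$$\tau=\frac{64}{c_{\min}}\Big(\frac\kappa\vartheta\Big)^4\ln^2\frac{2N}\delta,\qquad\omega=\frac4\vartheta,\qquad E=\frac{\vartheta Q\tau}2.$$

*Proof:* Let $R=(I+\tau B)^{-1}$, and let $u$ be its $j$th column. Then $\|u\|^2+\tau\langle u,Bu\rangle=u_j$. Write $u_j^2$ as a telescoping sum of differences of squares along a path from $j$ to the substation. The Cauchy–Schwarz inequality gives
$$u_j^2\le2\|u\|\sqrt{\langle u,Bu\rangle/c_{\min}}\le u_j/\sqrt{c_{\min}\tau}.$$
Hence $\|u\|^2\le u_j\le(c_{\min}\tau)^{-1/2}$.

Put $\tilde w=w-\mathbb Ew$. By Hoeffding's inequality and a union bound, the event $\|R\tilde w\|_\infty\le\vartheta Q/2$ fails with probability at most
$$2N\exp\!\big(-\vartheta^2\sqrt{c_{\min}\tau}/(8\kappa^2)\big)=\delta.$$
On this event, $\hat e=\tau R\tilde w$ is in band. Its dispatch is $B\hat e-w=-\mathbb Ew-R\tilde w$, whose entries are at most $(1-\vartheta/2)Q$ in absolute value. Now apply (5) with $\vartheta/2$ in place of $\vartheta$. ∎

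**Remark 2.** (Speed of the local loop) The bounds count communication rounds, not the settling time of the local loops. In continuous time, the saturated integral controller is a projected gradient flow in $q$ with Hessian $X\succeq I/2$. It therefore contracts at a rate independent of $N$. A sampled implementation may need a number of local steps that grows with the condition number of $B$ [2], but these steps use no messages.

### C. Limited Communication Rates

Real links carry finitely many bits and may be unavailable most of the time, as in the random activation model of [1]. Both effects can be absorbed into the fault level. Let each round consist of several time slots, and repeat each message in every slot of its round.

**Corollary 2.** *In the setting of Theorem 1, let the drift satisfy (22). Suppose that no message is forged, and that each transmission succeeds with conditional probability at least $p_0>0$ given the past. Use $\lceil p_0^{-1}\ln(2\tau/\varepsilon)\rceil$ slots per round, and quantize each entry uniformly over its range with $\lceil\log_2(2\tau/\varepsilon)\rceil$ bits. Then $\mathbb EJ^k\le GEN(451\varepsilon+\eta/E)$ for all $k\ge k_0$.*

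*Proof:* A delivered message has fault level at most $\varepsilon/(2\tau)$. A message is lost in all of its slots with probability at most $\varepsilon/(2\tau)$. The weights $c_l$ of all messages in a round sum to at most $\sum_jB_{jj}\le N$, so $\mathbb EF^i\le\varepsilon N/\tau$. Take expectations in (12), and bound the drift term as in Corollary 1. ∎

If the loads and limits move by at most $\nu_0$ per bus and second, then (22) holds with
$$\frac{\nu_0\sqrt{\omega\tau^3}}{\varepsilon^2E}\quad\text{rounds per second}. \tag{23}$$
For given $\tau$ and $\omega$, the required bit rate per link is thus independent of the size, diameter and conditioning of the network.

**Remark 3.** (Compromised buses) A bus that forges all of its messages adds at most $B_{jj}\le1$ to $F^k$. If it also misuses its inverter, set both of its limits equal to its actual injection, and regard its messages as corrupted versions of those of an honest copy. Theorem 1 then applies, provided that Assumption 1 holds for these limits. The benchmark becomes the best in-band response of the other inverters, and changes in the malicious injection count as drift.

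## IV. Worst-Case Feeders

This section constructs radial networks that limit what any design can achieve. A *causal controller* knows the network, the limits and the costs. It may be randomized, and its memory and message sizes are unlimited. Bus $j$ observes $e_j$, $q_j$ and $w_j$ at all times and may change $q_j$ at any time, so probing and signaling through the grid are allowed. Messages cross one line per round.

Each construction has two scenarios, indexed by a sign $\varsigma=\pm1$. We bound the average of the two expected excess costs, so the bound holds in at least one scenario. The networks consist of $M$ identical laterals attached to the substation, with $M$ arbitrary unless stated otherwise. On a tree, $(X\mathbf 1)_j$ is the sum, over the lines $l$ between $0$ and $j$, of $1/c_l$ times the number of buses downstream of $l$.

### A. Static System Operating Conditions

**Theorem 2.** *Let $n\ge4$ be a power of two, and let $1\le K\le M$. There is a radial network with $N=Mn$ buses and $K$ dead links that satisfies Assumption 1 with $\tau=9n$ and $\omega=18$, on which the following holds for the cost $f_1$. For every causal controller and every round $k$, one of two static scenarios gives*
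$$\mathbb EJ^k\ge\tau KE^2/72.$$

*Proof:* In each lateral, bus 1 is attached to the substation and has the range $[-E,E]$. Bus 2 is attached to bus 1 and is the root of a complete binary tree of $n-1$ buses without inverters. All lines have $c_l=1/3$. Then $\|X\|_\infty\le3(n+n+n/2+\cdots)\le9n$, and (4) holds with $\omega=18$.

In $K$ of the laterals, let the link between buses 1 and 2 be dead. In these laterals set $w=\varsigma EBh$, where $h$ is the indicator vector of the $n-2$ buses below bus 2. Set $w=0$ in the others. The profile of an affected lateral is
$$e=x\mathbf 1+\varsigma Eh,\qquad x=3q_1.$$
Its cost is minimized at $x=-\varsigma x_0$, where $x_0=E(n-2)/n$. This minimizer is feasible and in band, so (3) holds with $m=0$. The excess cost of the lateral is $\frac n2(x+\varsigma x_0)^2$, and the unaffected laterals have nonnegative excess cost.

Bus 1 observes $e_1=3q_1$ and $w_1=0$ in both scenarios. The buses that can observe $\varsigma$ have no inverter and no working route to one. Hence $x$ has the same distribution in both scenarios. The average excess cost of each affected lateral is then at least $nx_0^2/2\ge nE^2/8=\tau E^2/72$. ∎

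Together with (21), this shows that the worst-case price of a faulty link for the cost $f_1$ is $\Theta(\tau E^2)$. The upper bound allows forgery, while the lower bound uses only silence. In the worst case, a forged link therefore costs at most a constant factor more than a dead one.

### B. Dynamic System Operating Conditions

Two subclasses of causal controllers are needed. A *setpoint controller* obeys (6) with $\eta=0$, and fixes its in-band setpoints $r^k$ from the settled measurements and the messages of rounds before $k$. The design of Section III with $\eta=0$ is of this type. A *sampled controller* fixes $q^k$ itself from rounds before $k$, so it has no fast local loop.

**Theorem 3.** *Let $k\ge n\ge1$ be integers. Each statement below holds on some radial network that satisfies Assumption 1 with the given $\tau$ and $\omega$, in one of two scenarios with drift at most $\nu$.*

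*(a) Let $\tau=12n^2$, $\omega=4$, $\nu>0$ and $\varphi=f_1$. Every causal controller has*
$$\mathbb EJ^k\ge\frac N{72}\min\Big\{E,\ \frac{\nu\tau^{3/2}}{14}\Big\}^2.$$

*(b) Let $\tau=3$, $\omega=24$ and $\nu=E/(2n^2)$. For a suitable convex $G$-Lipschitz cost, every setpoint controller has $\mathbb EJ^k\ge\frac18GEN\sqrt{\nu/E}$.*

*(c) Let $\tau=1$, $\omega=4$, $0<\nu\le E$ and $\varphi=f_1$. For every $N$, every sampled controller has $\mathbb EJ^k\ge\nu^2N^5/6$.*

*Proof:* All laterals are paths with $c_l=1/2$, numbered from the substation. The loads stay constant after round $k$.

(a) Each lateral has $3n$ buses. Only bus $n$ has an inverter, with $|q_n|\le E/(2n)$. Then $\|X\|_\infty=3n(3n+1)\le12n^2$, and (4) holds with $\omega=4$. Define
$$g_j=\min\{j/n,1\},\qquad h_j=\max\{j-2n,0\}/n.$$
The vector $Bg$ equals $1/(2n)$ at bus $n$ and vanishes elsewhere. The vector $Bh$ is supported on buses $2n$ and $3n$, and $\|Bh\|_1=1/n$.

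Let $A=\min\{E,3\nu n^3\}$. Keep $w=0$ through round $k-n$, and then let it move linearly to $\varsigma ABh$ at round $k$. The drift is $A/(3n^3)\le\nu$. The dispatch $q=0$ is always in band, so (3) holds with $m=0$.

In round $k$ the profile is $xg+\varsigma Ah$, where $x=2nq_n$. The cost is minimized at $x=-\varsigma x_0$, with $x_0=A\langle g,h\rangle/\|g\|^2$. Since $\langle g,h\rangle=(n+1)/2$ and $2n\le\|g\|^2\le3n$, we have $0\le x_0\le A$. The minimizer is therefore feasible and in band.

Only buses $j\ge2n$ can observe $\varsigma$ directly, and only from round $k-n+1$ on. Just $n-1$ exchanges take place between then and the choice of $q^k$. Bus $n$ is $n$ hops away, so $x$ has the same distribution in both scenarios. The average excess cost per lateral is at least
$$\tfrac12\|g\|^2x_0^2=\frac{A^2\langle g,h\rangle^2}{2\|g\|^2}\ge\frac{A^2n}{24}.$$
This is $A^2/72$ per bus, and $3n^3\ge\tau^{3/2}/14$.

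(b) Each lateral has $4n+1$ buses. Odd buses have the range $[-4E,4E]$ and zero cost. Even buses have no inverter and the cost $G|e_j|$. Over the $\lceil n/2\rceil$ rounds ending at $k$, let the loads move linearly from zero to
$$w_{2i}=\varsigma(-1)^{i+1}E/n\quad(1\le i\le n),$$
with all other entries zero. The change per lateral and round is at most $2E/n$, so the drift is at most $\nu$.

Write $x_i=(-1)^ie_{2i+1}$ for $0\le i\le2n$. In round $k$, equation (1) at the even buses reads
$$(-1)^ie_{2i}=\frac{x_i-x_{i-1}}2-\begin{cases}\varsigma E/n,&1\le i\le n,\\0,&n<i\le2n.\end{cases} \tag{24}$$
The choice $x_i=\varsigma E\min\{2i/n-1,1\}$ has zero cost, is in band, and needs only $|q_j|\le E$. Multiples of it do the same in earlier rounds. We may thus take $m_j=E$ at odd buses and $m_j=0$ at even ones. The vector $\psi$ equal to $2$ at odd buses and $3$ at even buses satisfies $(B+\operatorname{diag}(m)/E)\psi\ge\mathbf 1$. Hence Assumption 1 holds with $\tau=3$ and $\omega=24$.

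Any in-band setpoints at the odd buses can be met with $|q_j|\le3E$. By uniqueness in (6), they are met. A measurement then depends only on loads and setpoints within two hops, and a message adds one hop. The influence of $\varsigma$ therefore advances by at most three buses per round. When $r^k$ is fixed, it has not passed bus $2n+3n/2$, so $x_{2n}$ has the same distribution in both scenarios.

Summing (24), multiplying by $-\varsigma$ and using $|x_0|\le E$ gives
$$\sum_{i=1}^{2n}|e_{2i}|\ge E+\tfrac12\varsigma(x_0-x_{2n})\ge\tfrac12(E-\varsigma x_{2n}).$$
The average excess cost is thus at least $GE/2$ per lateral. Per bus, it is at least $GE/(10n)\ge\frac18GE\sqrt{\nu/E}$.

(c) Take a single lateral of $N$ buses, each with the range $[-2E,2E]$. Let $w=0$ before round $k$, and let $w^k=\varsigma\nu\mathbf 1$. The profile $\hat e=0$ is optimal and has reserve $m=E\mathbf 1$, which gives $\tau=1$ and $\omega=4$. Since $q^k$ does not depend on $\varsigma$, the average of $\frac12\|Xq^k+\varsigma\nu X\mathbf 1\|^2$ is at least $\frac12\nu^2\|X\mathbf 1\|^2$. Finally, $(X\mathbf 1)_j=2\sum_{i\le j}(N-i+1)\ge jN$, so $\|X\mathbf 1\|^2\ge N^5/3$. ∎

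Part (a) shows that the rate (23) has the optimal order in $\nu_0$, $E$ and $\tau$, for $\omega=4$ and any fixed target below $E^2/72$ per bus. Part (b) shows that its factor $\varepsilon^{-2}$ cannot be improved by setpoint controllers over the class of Lipschitz costs. Part (c) quantifies the benefit of the hybrid architecture. Without a fast local loop, the round rate must grow like $N^2$ even when $\tau=1$.

## V. Conclusions

For linearized single-phase networks with an attainable voltage band and settled local loops, the worst-case communication needs of hybrid voltage control are set by the screening time rather than by the size of the network. A lost or forged link costs order $\tau$. For a bounded rating ratio and a fixed accuracy, the critical round rate is of order $\tau^{3/2}$ times the speed of the loads. One controller attains both orders, and no causal controller improves on either.

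It remains open whether the dependence on $\omega$ and the joint dependence on $\varepsilon$ and $\tau$ are optimal. Lemma 1 relies on the sign pattern of $B$, so unbalanced multi-phase feeders and the exact ac model will need a different argument.
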